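# Detecting a peak of dependence: exact limits of a smoothed maximum test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ćmiel and Ledwina test the independence of two continuous variables by averaging the largest absolute values of an estimated quantile dependence function $q$ on a grid. We ask how large $|q|$ can be, on a fixed compact subset of $(0,1)^2$, while the asymptotic power of this test does not exceed its level. The copula is arbitrary. The grid has of order $n^\gamma$ points per axis, $1/2\le\gamma\le1$, and a fraction of order $n^{-\theta}$ of the values is averaged.

For $1/2<\theta<1$ the exact boundary is $(2k-1)\cdot2\sqrt{\log\log n/n}$, where $k=\lceil1/(2\theta-1)\rceil$. Its jumps accumulate at $\theta=1/2$, which is the recommended tuning. There the exact boundary is $2\log n/\sqrt{n\log\log n}$. For $0<\theta<1/2$ a power of $n$ is lost, and we locate the boundary up to a factor of order $\sqrt{\log\log n}$. The lower bounds come from explicit copulas whose densities tend uniformly to 1. The upper bounds come from a new, sharp Remez-type inequality for copulas.

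**Content**

*Paper*

1. Introduction
2. The test and its detection boundary
3. Narrow peaks of a copula
4. Worst-case power of the test
5. Conclusion and discussion

*Supplementary Material*

A.1. Proofs for Section 3
A.2. Behaviour under independence
A.3. Proof of Theorem 1
A.4. Proofs for Remarks 2 and 3

## 1. Introduction

A single coefficient says little about where two random variables depend on each other. Ledwina (2015) therefore proposed the quantile dependence function $q$, a standardised difference between the copula and the independence copula. Ćmiel and Ledwina (2020) built integral and supremum tests on it. Ćmiel and Gibas (2025) introduced critical surfaces for its estimator, and Medovikov (2026) treated time series on a fixed grid.

The maximum of the estimated $|q|$ on a fine grid is unstable, because one observation near a vertex of the square can determine it. For known margins this effect was analysed by Einmahl (1996). Ćmiel and Ledwina (2024), referred to below as CL, replace the maximum by $T_n$, the mean of the largest fraction $1-t(n)$ of the values on a $d(n)\times d(n)$ grid. They prove consistency against a fixed smooth copula when $d(n)\to\infty$ and $d(n)=o(\sqrt n)$. For practice they recommend $d(n)$ of order $n$ and $t(n)=1-1/(2\sqrt n)$, a choice which their theorem does not cover. In their Appendix A.2 they leave open the asymptotic effect of the two parameters on power.

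We address that question in the metric which $T_n$ is designed to reflect, namely the maximum of $|q|$. A peak affects $T_n$ only if it is wide enough. The problem is thus to find how narrow a peak of a copula can be.

Our first contribution solves this deterministic problem. Suppose that a copula is within $\varepsilon$ of independence outside a set of area $o(\varepsilon^{1+1/k})$, where $k\ge2$ is a fixed integer. We show that it is then within $(2k-1+o(1))\varepsilon$ of independence everywhere, and that $2k-1$ cannot be lowered.

Our second contribution is the worst-case detection boundary of $T_n$ on interior compact sets, with exact constants for $1/2\le\theta<1$ and $1/2\le\gamma\le1$. Under the recommended tuning the test is consistent against every copula other than independence. It can nevertheless miss a peak which is $(1-o(1))\log n/\log\log n$ times higher than its own critical value, and this factor is exact. We know of no earlier result on the uniform power of $T_n$.

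Bounds for a function in terms of its size outside a small set are called Remez-type inequalities. The closest ones known to us are those of Temlyakov and Tikhonov (2017) for trigonometric polynomials with frequencies in a hyperbolic cross. Sums of bumps of equal area and different shapes, which we use in our examples, are standard in that field. Alternating sums along axis-parallel paths are classical in approximation by sums of univariate functions; see Diliberto and Straus (1951). Our new step is to wind such a path around the peak, so that nonnegativity of probability alone controls every error term. The analysis under independence follows the Ornstein–Uhlenbeck approach of Jaeschke (1979).

Section 2 fixes the notation. Section 3 gives the inequality and the extremal copulas, and Section 4 the main theorem. Section 5 discusses what remains open. All proofs are in the Supplementary Material.

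## 2. The test and its detection boundary

Consider $n$ independent copies of a pair with continuous margins and copula $C$, and let $(R_i,S_i)$ be their ranks. Put $\mathcal I(u,v)=uv$ and
$$
w(u,v)=\sqrt{uv(1-u)(1-v)},\qquad q=\frac{C-\mathcal I}{w}.
$$
With $\psi(x)=\min(1,x^+)$, the empirical checkerboard copula is
$$
\bar C_n(u,v)=\frac1n\sum_{i=1}^n\psi(nu-R_i+1)\,\psi(nv-S_i+1).
$$
It is itself a copula, which will be essential. Set $\bar q_n=(\bar C_n-\mathcal I)/w$ and $\bar Q_n=\sqrt n\,\bar q_n$.

Write $d=d(n)$, $D=d+1$ and $\mathcal G=\{(i/D,j/D):1\le i,j\le d\}$. Let
$$
m=d^2-\lceil t(n)d^2\rceil+1,\qquad \delta=m/d^2 .
$$
The statistic $T_n$ is the mean of the $m$ largest values of $|\bar Q_n|$ on $\mathcal G$, and $V_n$ is the largest value. Fix $\alpha\in(0,1)$. The test rejects when $T_n>c_n$, where $c_n$ is the smallest number with $P_{\mathcal I}(T_n>c_n)\le\alpha$.

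Fix a nonempty compact set $\mathcal K\subset(0,1)^2$, which may be a single point. The worst-case power at height $\rho$ is
$$
\pi_n(\rho)=\inf\Bigl\{P_C(T_n>c_n):\ \max_{\mathcal K}|q|\ge\rho\Bigr\},
$$
where $C$ ranges over all copulas. We call a sequence $\rho_n$ *detectable* if $\pi_n(\rho_n)\to1$, and *undetectable* if $\limsup\pi_n(\rho_n)\le\alpha$. It is the *detection boundary* if, for every $\eta\in(0,1)$, the sequence $(1+\eta)\rho_n$ is detectable and $(1-\eta)\rho_n$ is undetectable. These notions refer to the test $T_n$, not to the best possible test.

## 3. Narrow peaks of a copula

### 3.1. A Remez-type inequality

Put $\Delta=C-\mathcal I$ and extend it by 0 outside $[0,1]^2$. Lipschitz continuity shows that a peak of height $\rho$ occupies an area of order at least $\rho^2$. Under the recommended tuning this guarantees detection only at heights of about $n^{-1/3}$. The rectangle inequality for copulas gives much more.

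**Proposition 1.** *Let $C$ be any copula and $z\in[0,1]^2$. For every integer $k\ge1$ and all $\lambda\ge2$, $p>0$, $\varepsilon\ge0$,*
$$
|\Delta(z)|\le(2k-1)\varepsilon+\frac4p\int_{\mathcal S}(|\Delta|-\varepsilon)^++2kp\lambda+2\sqrt{p\lambda^{1-k}},\tag{1}
$$
*where $\mathcal S$ is the square with centre $z$ and half-side $\sqrt{p\lambda^{k-1}}$.*

### 3.2. Extremal copulas

Let $\phi(x)=\psi(2-2|x|)$. This function equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Take $z$ and $h>0$ with $z+[-2h,2h]^2\subset(0,1)^2$, an integer $k\ge2$, and $\omega\in\{0,1\}$. Let $\varepsilon,p$ satisfy
$$
0<9\varepsilon\le p,\qquad \lambda:=(h^2/p)^{1/(k-1)}\ge2 .
$$
For $j=1,\dots,k$ put $A_j=h\lambda^{j-k}$, $B_j=h\lambda^{1-j}$ and $\mathcal R_j=z+[-A_j,A_j]\times[-B_j,B_j]$. Define
$$
\Delta(z+(a,b))=\varepsilon\Bigl\{2\sum_{j=1}^k\phi\Bigl(\frac a{A_j}\Bigr)\phi\Bigl(\frac b{B_j}\Bigr)-\omega\,\phi\Bigl(\frac a{2h}\Bigr)\phi\Bigl(\frac b{2h}\Bigr)\Bigr\}.\tag{2}
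$$
Each $\mathcal R_j$ has area $4p$, and each $\mathcal R_j\cap\mathcal R_{j+1}$ has area $4p/\lambda$. All these rectangles have sides at least $2p/h$.

**Proposition 2.** *For $\Delta$ given by (2), $\mathcal I+\Delta$ is a copula whose density differs from 1 by at most $9\varepsilon/p$. Moreover, $\Delta(z)=(2k-\omega)\varepsilon$ and*
$$
|\Delta|\le2\varepsilon\sum_{j\le k}\mathbf 1_{\mathcal R_j}\ \text{ if }\omega=0,\qquad
|\Delta|\le\varepsilon+2\varepsilon\sum_{j<k}\mathbf 1_{\mathcal R_j\cap\mathcal R_{j+1}}\ \text{ if }\omega=1.\tag{3}
$$

The two propositions match.

**Corollary 1.** *Fix an integer $k\ge2$. Let $\varepsilon\to0$ and $\varepsilon^{1+1/(k-1)}\ll\sigma\ll\varepsilon^{1+1/k}$. Over all copulas for which $\{|\Delta|>\varepsilon\}$ has area at most $\sigma$, the supremum of $\max|\Delta|$ is $(2k-1+o(1))\varepsilon$.*

### 3.3. Illustration

Take $k=2$, $\omega=1$, $p=9\varepsilon$ and a fixed $h$. Then $\Delta$ is a wide basin of depth $\varepsilon$, crossed by one vertical and one horizontal ridge. Each ridge has height $2\varepsilon$ and width of order $\varepsilon$. Thus $|\Delta|\le\varepsilon$ except where the ridges meet. The crossing has area of order $\varepsilon^2$, and there $\Delta$ reaches $3\varepsilon$.

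Each further bump of intermediate shape raises the peak by $2\varepsilon$. It also makes neighbouring shapes more alike, and so enlarges their overlaps. The smoothing parameter decides how much overlap $T_n$ fails to notice.

## 4. Worst-case power of the test

We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from 0 and $\infty$.

**Theorem 1.** *Suppose that*

1. *$d(n)<n$ and $d(n)\asymp n^\gamma$ for some $\gamma\in[1/2,1]$;*
2. *$1-t(n)\asymp n^{-\theta}$ for some $\theta>0$.*

*Then the following statements hold.*

*(a) If $\theta=1/2$, the detection boundary is*
$$
\frac{2\log n}{\sqrt{n\log\log n}} .
$$

*(b) If $1/2<\theta<1$, the detection boundary is*
$$
(2k-1)\cdot2\sqrt{\frac{\log\log n}{n}},\qquad k=\Bigl\lceil\frac1{2\theta-1}\Bigr\rceil .
$$

*(c) Let $\theta<1/2$ and $\rho_n^0=n^{-(1+2\theta)/4}\sqrt{\log n}$. Then $L\rho_n^0(\log\log n)^{1/4}$ is detectable for a large enough constant $L$. Every sequence which is $o\bigl(\rho_n^0(\log\log n)^{-1/4}\bigr)$ is undetectable.*

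*(d) If $\theta\ge1$ and $\gamma>1/2$, every sequence which is $o\bigl((\log n)^{1/4}n^{-1/2}\bigr)$ is undetectable.*

*(e) If $\theta\ge1$ and $\gamma=1/2$, the detection boundary is $2\sqrt{\log\log n/n}$.*

*In each case undetectability is shown by copulas whose densities tend uniformly to 1.*

In cases (a)–(c) we have $c_n\sim2\sqrt{\log\log n}$. The ratio of the boundary to $c_n/\sqrt n$ therefore measures what is lost by averaging instead of maximising. Table 1 lists it.

**Table 1.** Asymptotic ratio of the detection boundary to $c_n/\sqrt n$.

| $\theta$ | $[3/4,1)$ | $[2/3,3/4)$ | $[5/8,2/3)$ | $[3/5,5/8)$ | $\cdots$ | $1/2$ |
|---|---|---|---|---|---|---|
| ratio | 3 | 5 | 7 | 9 | $\cdots$ | $\log n/\log\log n$ |

**Remark 1.** The tuning recommended in CL has $\gamma=1$ and $\theta=1/2$. By (a), this test is consistent against every $C\ne\mathcal I$, with no smoothness condition.

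**Remark 2.** For the recommended tuning, take the copulas from the lower bound in (a) with $\mathcal K=\{(1/2,1/2)\}$. The asymptotic power of $T_n$ against them is at most $\alpha$. Yet, with probability tending to 1, the upper barrier of the dependence diagram of CL is crossed in the cell containing $(1/2,1/2)$, and the level-$\alpha$ test based on $V_n$ rejects. In the worst case, the recommended smoothing is thus less sensitive than no smoothing.

**Remark 3.** On grids with $\gamma>1/2$, no $\theta>0$ improves on $6\sqrt{\log\log n/n}$. Coarse grids do not help either. If $0<\gamma<1/2$, $\theta>0$ and $\mathcal K$ has an interior point, then $c/d(n)$ is undetectable for some $c>0$. For such $\mathcal K$, among all $\gamma\in(0,1]$ and $\theta>0$, only the tuning in (e) attains the constant 2.

## 5. Conclusion and discussion

The mean of the largest values of $|\bar Q_n|$ controls the interior maximum far better than Lipschitz continuity suggests, because $\bar C_n$ is a copula. This control changes character at the averaged fraction $n^{-1/2}$. For $1/2<\theta<1$ it loses an odd integer factor, and for $0<\theta<1/2$ it loses a power of $n$. The rule which CL chose from numerical experience lies exactly at this transition.

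Our results are asymptotic and concern the worst case. The extremal copulas require large $n$, so there is no conflict with the good power reported in CL for $n=128$.

Part (c) leaves a gap of order $\sqrt{\log\log n}$, and part (d) is only a lower bound. We have not treated constant $t(n)$, peaks which approach the edge of the square, or the multivariate $q$ of Section 6 in CL.

# Supplementary Material

Throughout, $\ell=\log n$ and $r=2\sqrt{\log\ell}$. The letter $K$ denotes constants independent of $n$, and "whp" means with probability tending to 1.

## A.1. Proofs for Section 3

### A.1.1. Proof of Proposition 1

Put $f(a,b)=\Delta(z+(a,b))$ and
$$
M(a,b)=f(a,b)-f(a,0)-f(0,b)+f(0,0).
$$
The function $f$ is 1-Lipschitz in each argument. Since $C$ gives nonnegative mass to rectangles, and $\mathcal I$ gives at most their area,
$$
\operatorname{sgn}(ab)\,M(a,b)\ge-|ab| .\tag{A.1}
$$

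Choose $a_j,b_j$, $j=1,\dots,k$, both of sign $(-1)^j$. The path $(a_1,b_1),(a_2,b_1),(a_2,b_2),\dots,(a_k,b_k)$ winds around the origin, with $a_jb_j>0$ and $a_{j+1}b_j<0$. Set
$$
\Sigma=\sum_{j\le k}f(a_j,b_j)-\sum_{j<k}f(a_{j+1},b_j),\qquad
\Gamma=\sum_{j\le k}|a_jb_j|+\sum_{j<k}|a_{j+1}b_j| .
$$
By (A.1), telescoping and the Lipschitz property,
$$
\begin{aligned}
-\Gamma&\le\sum_{j\le k}M(a_j,b_j)-\sum_{j<k}M(a_{j+1},b_j)\\
&=\Sigma-f(a_1,0)-f(0,b_k)+f(0,0)\ \le\ \Sigma-f(0,0)+|a_1|+|b_k| .
\end{aligned}
$$
Hence $\Delta(z)\le\Sigma+\Gamma+|a_1|+|b_k|$.

We now average over paths. Let $h=\sqrt{p\lambda^{k-1}}$, $A_j=h\lambda^{j-k}$ and $B_j=h\lambda^{1-j}$, so that $A_jB_j=p$ and $A_{j+1}B_j=p\lambda$. Draw $|a_j|$ and $|b_j|$ independently and uniformly from $(A_j/2,A_j)$ and $(B_j/2,B_j)$. Then $\Gamma\le2kp\lambda$ and $|a_1|+|b_k|\le2\sqrt{p\lambda^{1-k}}$.

Each of the $2k-1$ vertices is uniform on a rectangle of area at least $p/4$ contained in $\mathcal S-z$. These rectangles are disjoint because $\lambda\ge2$. Therefore
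$$
E|\Sigma|\le(2k-1)\varepsilon+\frac4p\int_{\mathcal S}(|\Delta|-\varepsilon)^+ .
$$
This bounds $\Delta(z)$ by the right side of (1). Reversing the signs of all the $b_j$ gives $-\Delta(z)\le-\Sigma+\Gamma+|a_1|+|b_k|$, and hence the same bound for $-\Delta(z)$. $\square$

### A.1.2. Proof of Proposition 2

The mixed derivative of the $j$th term of (2) is at most $8\varepsilon/p$ in absolute value. It vanishes unless $A_j/2<|a|<A_j$, and these sets are disjoint. The last term contributes at most $\varepsilon/h^2\le\varepsilon/p$. Since $\Delta$ vanishes on the boundary of the square, $\mathcal I+\Delta$ is a copula with the stated density bound. The value at $z$ and the first bound in (3) are immediate.

Let $\omega=1$, and suppose that a point lies in exactly $N$ of the $\mathcal R_j$. If $N=0$, then $-\varepsilon\le\Delta\le0$ there. If $N\ge1$, the last product in (2) equals 1, so $-\varepsilon\le\Delta\le(2N-1)\varepsilon$. The indices of the rectangles containing the point are consecutive, so the point lies in $N-1$ of the sets $\mathcal R_j\cap\mathcal R_{j+1}$. $\square$

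### A.1.3. Proof of Corollary 1

Apply (1) at a maximiser of $|\Delta|$, with $\lambda=\varepsilon^{-1/k}$ and $\sigma\ll p\ll\varepsilon^{1+1/k}$. The second term is at most $(4\sigma/p)\max|\Delta|=o(\max|\Delta|)$, and the last two are $o(\varepsilon)$. This gives the upper bound.

For the lower bound use (2) with $z=(1/2,1/2)$, $h=1/5$, $p=9\varepsilon$ and $\omega=1$. By (3), the set $\{|\Delta|>\varepsilon\}$ has area at most $4kp/\lambda=O(\varepsilon^{1+1/(k-1)})$. $\square$

## A.2. Behaviour under independence

We may take the observations $(U_i,V_i)$ to have uniform margins. Let $H_n,F_n,G_n$ be their joint and marginal empirical distribution functions. Put $\hat u=U_{(\lceil nu\rceil)}$ and $\hat v=V_{(\lceil nv\rceil)}$, so that $|\bar C_n(u,v)-H_n(\hat u,\hat v)|\le2/n$.

By Kiefer (1961), $\sup|H_n-C|=O_P(n^{-1/2})$ uniformly in $C$. The same follows for $\sup|\hat u-u|$ and $\sup|\hat v-v|$. Since copulas are Lipschitz,
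$$
\sup|\bar C_n-C|=O_P(n^{-1/2})\quad\text{uniformly over all copulas }C.\tag{A.2}
$$
The definition of $T_n$ gives, for every $x\ge0$,
$$
T_n\le x+\frac1m\sum_{\mathcal G}(|\bar Q_n|-x)^+,\tag{A.3}
$$
$$
T_n\le x\ \Longrightarrow\ \sum_{\mathcal G}(|\bar Q_n|-x)^+\le mx.\tag{A.4}
$$
For (A.4), note that all values above $x$ are among the $m$ largest.

In the rest of this appendix $C=\mathcal I$. We use the logit coordinates $\xi_1=\log\{u/(1-u)\}$ and $\xi_2=\log\{v/(1-v)\}$, in which $\log(1/w^2)=|\xi_1|+|\xi_2|+O(1)$. Let $Z$ be the continuous centred Gaussian field with covariance $\exp\{-(|\xi_1-\xi_1'|+|\xi_2-\xi_2'|)/2\}$. We need three standard facts.

* **(G1)** If a set is covered by $N$ unit logit squares, the supremum of $|Z|$ on it is at most $\sqrt{2\log N}+O_P(1)$, and its mean is at most $\sqrt{2\log N}+K$. This follows from stationarity, Borell's inequality and a union bound.
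* **(G2)** On a logit square with side of order $\ell$, $\max|Z|\ge(1-o_P(1))r$. To see this, take a lattice of fixed spacing $L$, compare by Slepian's inequality with variables having common correlation $e^{-L/2}$, and then let $L\to\infty$.
* **(G3)** On the logit square $[-2\ell,2\ell]^2$, the oscillation of $Z$ over distances at most $\ell^{-2}$ in each coordinate is $O_P(\ell^{-1}\sqrt{\log\ell})$. This is Dudley's entropy bound.

**Lemma 1.** *For each $n$ the sample and $Z$ can be defined on one probability space so that $\sup\{|\bar Q_n-Z|:nw^2\ge\ell^6\}=O_P(\ell^{-1/2})$.*

*Proof.* By Tusnády (1977), there is a bivariate Brownian bridge $B_n$ with $\sup|\sqrt n(H_n-\mathcal I)-B_n|=O_P(\ell^2/\sqrt n)$; see also Castelle and Laurent-Bonvalot (1998). Define $Z$ by
$$
w(u,v)Z(u,v)=B_n(u,v)-vB_n(u,1)-uB_n(1,v).
$$
The right side has covariance $(u\wedge u'-uu')(v\wedge v'-vv')$, so $Z$ has the required law. We have
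$$
H_n-F_nG_n=(H_n-uv)-v(F_n-u)-u(G_n-v)-(F_n-u)(G_n-v).
$$
Evaluating at $(\hat u,\hat v)$ gives, uniformly in $(u,v)$,
$$
\sqrt n\{\bar C_n(u,v)-uv\}=(wZ)(\hat u,\hat v)+O_P(\ell^2/\sqrt n).
$$
Bernstein's inequality and a union bound over the order statistics show that whp
$$
|\hat u-u|\le K\sqrt{\ell u(1-u)/n}\le K\ell^{-5/2}u(1-u)\quad\text{whenever }nu(1-u)\ge\ell^6,
$$
and likewise for $\hat v$. Hence, on $\{nw^2\ge\ell^6\}$, the logit coordinates move by $O(\ell^{-5/2})$ and $w(\hat u,\hat v)/w(u,v)=1+O(\ell^{-5/2})$. Divide by $w(u,v)$ and apply (G1) and (G3). $\square$

Near the vertices we use a moment bound instead. A *block* is a rectangle $[u_0/2,u_0]\times[v_0/2,v_0]$, where $u_0,v_0\in[1/n,1/2]$ are powers of 2, or a reflection of such a rectangle into another quarter of the square. Its *mean* is $\mu=nu_0v_0$. The blocks cover $\mathcal G$.

**Lemma 2.** *On a block with mean $\mu$, $E\max|\bar Q_n|^6\le K(1+\mu^{-2})$.*

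*Proof.* By reflection it suffices to treat the lower left quarter. Let $N_{ij}=n\bar C_n(i/n,j/n)$ and
$$
M_{ij}=\frac{N_{ij}-ij/n}{(n-i)(n-j)} .
$$
Reveal the second ranks in increasing order of the first. The conditional mean of $N_{i+1,j}-N_{ij}$ is $(j-N_{ij})/(n-i)$, so each $M_{\cdot j}$ is a martingale for this filtration. Thus $\max_j|M_{ij}|$ is a submartingale in $i$. By symmetry each $M_{i\cdot}$ is also a martingale.

Put $i_0=\lceil nu_0\rceil$ and $j_0=\lceil nv_0\rceil$. Two applications of Doob's inequality give
$$
E\max_{i\le i_0,\,j\le j_0}|N_{ij}-ij/n|^6\le K\,E|N_{i_0j_0}-i_0j_0/n|^6\le K(\mu+\mu^3).
$$
The last step uses the fact that even central moments of a hypergeometric variable are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4). Finally, $n(\bar C_n-\mathcal I)$ interpolates $N_{ij}-ij/n$ bilinearly, and $nw^2\ge\mu/16$ on the block. $\square$

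Next, put
$$
E^+=\{w^2\ge\delta\ell^{-3}\}\cap\Bigl[\tfrac1D,1-\tfrac1D\Bigr]^2,\qquad W_n=\max_{E^+}|Z| .
$$

**Lemma 3.** *Let $D\asymp n^\gamma$ with $0<\gamma\le1$, and $\delta\asymp n^{-\vartheta}$ with $0<\vartheta<1$. Then $c_n\sim r$ and*
$$
\frac1m\sum_{\mathcal G\setminus E^+}|\bar Q_n|=O_P(\ell^{-2}).\tag{A.5}
$$
*Moreover, for every sequence $\nu_n=o(1/r)$,*
$$
\limsup P(W_n>c_n-\nu_n)\le\alpha.\tag{A.6}
$$

*Proof.* A point $(i/D,j/D)\notin E^+$ in the lower left quarter has $ij\le4\delta\ell^{-3}D^2$. By symmetry, $\mathcal G\setminus E^+$ therefore has $O(m\ell^{-2})$ points. The variance formula in Section 3.1 of CL gives $E\bar Q_n^2\le n/(n-1)$ at every point. This proves (A.5).

For large $n$, Lemma 1 applies on $E^+$. Using (A.3) with $x=\max_{E^+}|\bar Q_n|$, we obtain $T_n\le W_n+O_P(\ell^{-1/2})$. By (G1) and (G2), $W_n/r\to1$ in probability and $EW_n=O(r)$.

For the reverse inequality let
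$$
E^-=\{w^2\ge\delta\ell^5\}\cap[\ell^3/D,1-\ell^3/D]^2 .
$$
In logit coordinates, $E^+\setminus E^-$ lies within distance $O(\log\ell)$ of the curves $|\xi_1|+|\xi_2|=\log(1/\delta)$ and $\max(|\xi_1|,|\xi_2|)=\log D$. It is thus covered by $O(\ell\log\ell)$ unit squares, and on it $|Z|\le(2^{-1/2}+o_P(1))r$. So whp $W_n$ is attained at some $(u,v)\in E^-$.

The logit square of half-side $\ell^{-2}$ around this point lies in $E^+$. In the original coordinates its sides are asymptotic to $2\ell^{-2}u(1-u)$ and $2\ell^{-2}v(1-v)$, both much larger than $1/D$. It contains at least $\ell^{-4}w^2D^2\ge m$ grid points. By (G3) and Lemma 1, $T_n\ge W_n-O_P(\ell^{-1/2})$. Consequently $T_n=W_n+O_P(\ell^{-1/2})$ and $c_n\sim r$.

Corollary 2.1 of Chernozhukov et al. (2014) applies to the supremum of the absolute value of a centred Gaussian process with unit variances. It gives $P(|W_n-x|\le\nu)\le4\nu(EW_n+1)$ for all $x$ and $\nu\ge0$. Therefore
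$$
P(W_n>c_n-\nu_n)\le P(W_n>c_n+\ell^{-1/4})+o(1)\le P(T_n>c_n)+o(1),
$$
which proves (A.6). $\square$

## A.3. Proof of Theorem 1

We have $\delta\asymp n^{-\min(\theta,2\gamma)}$. In cases (a)–(c), $\delta\asymp n^{-\theta}$ and Lemma 3 applies.

### A.3.1. Detectability in (a)–(c)

Suppose that $T_n\le c_n$. We apply Proposition 1 to the copula $\bar C_n$, writing $\bar\Delta=\bar C_n-\mathcal I$. All estimates below are deterministic and uniform in $z\in\mathcal K$.

We shall choose the parameters so that $p\lambda^{k-1}\to0$, which makes $\mathcal S$ shrink to $z$. Let $w^*$ be the maximum of $w$ over the points within $1/D$ of $\mathcal S$ in each coordinate. Put
$$
\varepsilon=\frac{w^*c_n}{\sqrt n}+\frac2D=(1+o(1))\frac{w(z)r}{\sqrt n}.
$$
If $y\in\mathcal S$ and $g$ is the lower left vertex of the grid cell containing $y$, the Lipschitz property gives
$$
(|\bar\Delta(y)|-\varepsilon)^+\le w^*n^{-1/2}(|\bar Q_n(g)|-c_n)^+ .
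$$
By (A.4), $\int_{\mathcal S}(|\bar\Delta|-\varepsilon)^+\le\varepsilon\delta$. Thus (1) yields
$$
|\bar\Delta(z)|\le(2k-1)\varepsilon+\frac{4\varepsilon\delta}p+2kp\lambda+2\sqrt{p\lambda^{1-k}}.\tag{A.7}
$$

*Case (a).* Take $\lambda=\ell/(\log\ell)^2$ and $p=\delta/\lambda$. Let $k$ be the least integer with $\lambda^k\ge\sqrt n$, so that $k\sim\ell/(2\log\ell)$. Then $p\lambda^{k-1}=O(1/\lambda)\to0$ and
$$
\delta/p=\lambda=o(k),\qquad p\lambda=\delta=o(\varepsilon),\qquad p\lambda^{1-k}=O(1/n)=o(\varepsilon^2).
$$
Hence $|\bar q_n(z)|\le(1+o(1))2kr/\sqrt n\sim2\ell/\sqrt{n\log\ell}$.

*Case (b).* Take $\lambda=n^{\theta-1/2}$ and $p=\delta\sqrt r$. The integer $k$ in the theorem is again the least one with $\lambda^k\ge\sqrt n$. Then $p\lambda^{k-1}\le\delta\sqrt{rn}\to0$ and
$$
\delta/p\to0,\qquad p\lambda\asymp\sqrt{r/n}=o(\varepsilon),\qquad p\lambda^{1-k}=O(\sqrt r/n)=o(\varepsilon^2).
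$$
Hence $|\bar q_n(z)|\le(2k-1+o(1))r/\sqrt n$.

*Case (c).* Take $\lambda=2$ and $p=n^{-1/4}\sqrt{\delta r/\ell}$. Let $k$ be the least integer with $2^kp\ge1/\ell$. Then $p2^{k-1}<1/\ell$, $k=O(\ell)$ and $p2^{1-k}\le2\ell p^2$. Also $\varepsilon=o(p)$ and $\varepsilon\delta/p\asymp\ell p$. Hence $|\bar q_n(z)|=O(\ell p)=O\bigl(\rho_n^0(\log\ell)^{1/4}\bigr)$.

In each case acceptance forces the stated bound on $\max_{\mathcal K}|\bar q_n|$. By (A.2), $\max_{\mathcal K}|\bar q_n-q|=O_P(n^{-1/2})$ uniformly in $C$, which is negligible compared with these bounds. Detectability follows. $\square$

### A.3.2. Alternatives which the test does not notice

Fix $\kappa>0$ with $\mathcal K\subset(2\kappa,1-2\kappa)^2$, and put $J=[\kappa,1-\kappa]$. Call a copula *localised* if it equals $\mathcal I$ outside $(2\kappa,1-2\kappa)^2$. Divide the square into
$$
\mathcal H=\{v\notin J\},\qquad\mathcal A=\{u\notin J,\ v\in J\},\qquad J^2 .
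$$
By (A.2), uniformly in $C$,
$$
\max_{J^2}|\bar Q_n-\sqrt n\,q|=O_P(1).\tag{A.8}
$$

**Lemma 4.** *Uniformly over localised $C$, the total variation distance between the laws of $\bar Q_n|_{\mathcal H}$ under $C$ and under $\mathcal I$ tends to 0. The same holds for $\bar Q_n|_{\mathcal A}$.*

*Proof.* Let $V_i'=1/2$ if $V_i\in(2\kappa,1-2\kappa)$, and $V_i'=V_i$ otherwise. The law of $(U_i,V_i')$ is the same under $C$ and $\mathcal I$.

Whp more than $\kappa n+1$ of the $V_i'$ lie below $2\kappa$, and more than $\kappa n+1$ lie above $1-2\kappa$. On this event, an observation with $V_i'=1/2$ has $\psi(nv-S_i+1)=0$ for $v<\kappa$, and $\psi(nv-S_i+1)=1$ for $v>1-\kappa$. The other ranks $S_i$, and all the $R_i$, are determined by the pairs $(U_i,V_i')$. So these pairs determine $\bar Q_n|_{\mathcal H}$. For $\mathcal A$, exchange the coordinates. $\square$

We shall use the two statements of Lemma 4 separately. The joint law is not needed.

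**Lemma 5.** *Assume the conditions of Lemma 3. Let $C$, depending on $n$, be localised. Suppose that for some $\eta\in(0,1/4)$,*
$$
\frac1m\sum_{\mathcal G}\bigl(\sqrt n|q|-(1-\eta)r\bigr)^+=o(1/r).\tag{A.9}
$$
*Then $\limsup P_C(T_n>c_n)\le\alpha$.*

*Proof.* Let $X_n$ be the maximum of $|\bar Q_n|$ on $\mathcal G\cap E^+\cap\mathcal H$. Apply (A.3) with $x=\max\{X_n,(1-\eta/2)r\}$. For large $n$ we have $J^2\subset E^+$, and the normalised sum splits into four parts.

* Points outside $E^+$ contribute $O_P(\ell^{-2})$, by (A.5) and Lemma 4.
* Points of $E^+\cap\mathcal H$ contribute 0.
* The set $E^+\cap\mathcal A$ is covered by $O(\ell)$ unit logit squares. By (G1) and Lemmas 1 and 4, $|\bar Q_n|\le(2^{-1/2}+o_P(1))r$ there. Whp these points contribute 0.
* Points of $J^2$ whp contribute at most the left side of (A.9), by (A.8).

So whp $T_n\le x+\nu_n$ for some deterministic $\nu_n=o(1/r)$. Since $c_n\sim r$, Lemmas 4 and 1 give
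$$
P_C(T_n>c_n)\le P_{\mathcal I}(X_n>c_n-\nu_n)+o(1)\le P(W_n>c_n-\nu_n-\ell^{-1/4})+o(1).
$$
Now apply (A.6). $\square$

### A.3.3. Undetectability in (a)–(c)

Fix $z\in\mathcal K$ and use (2) with $h=1/\log\ell$. For large $n$ this copula is localised. In all cases below $p\gg1/D$, so each rectangle in (3) contains at most $2D^2$ times its area in grid points. Also $\varepsilon/p\to0$, so the density tends uniformly to 1.

*Cases (a) and (b).* Fix $\eta\in(0,1/4)$ and take
$$
\omega=1,\qquad\varepsilon=(1-2\eta)\frac{w(z)r}{\sqrt n},\qquad p=\varepsilon\log\ell .
$$
Then $q(z)=(1-2\eta)(2k-1)r/\sqrt n$ and $\log(h^2/p)\sim\ell/2$. For large $n$ we have $\sqrt n\,\varepsilon/w\le(1-\eta)r$ on the support of $\Delta$. By (3), the left side of (A.9) is
$$
O\Bigl(\frac{rkp}{\lambda\delta}\Bigr).\tag{A.10}
$$

In case (b), take $k$ as in the theorem. Then $\lambda=n^{1/(2k-2)+o(1)}$ and $p/\delta=n^{\theta-1/2+o(1)}$. Since $(k-1)(2\theta-1)<1$, (A.10) is bounded by a negative power of $n$.

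In case (a), take $k=\lfloor(1-\eta)\ell/(2\log\ell)\rfloor$. Then $\lambda=\ell^{1/(1-\eta)+o(1)}$ and $rkp/\delta=\ell^{1+o(1)}$. So (A.10) is bounded by a negative power of $\ell$.

In both cases Lemma 5 applies. Since $\eta$ is arbitrary, the lower bounds follow.

*Case (c).* Write the given sequence as $\rho_n=\zeta_nn^{-1/4}\sqrt{\delta\ell/r}$ with $\zeta_n\to0$. Take
$$
\omega=0,\qquad k=\lfloor\ell/4\rfloor,\qquad\varepsilon=\rho_n/k,\qquad p=\varepsilon/\zeta_n .
$$
Then $p=n^{-1/4-\theta/2+o(1)}$, so $\lambda\ge e$ for large $n$. Also $q(z)=2\rho_n/w(z)\ge\rho_n$. By (3), the left side of (A.9) is $O(\sqrt n\,k\varepsilon p/\delta)=O(\zeta_n/r)$. Lemma 5 applies again. $\square$

### A.3.4. Cases (d) and (e)

We first reduce both lower bounds to statements under independence. Let $x_n\to\infty$ with $x_n=O(\ell)$. Suppose that under $\mathcal I$, whp,

(i) $|\bar Q_n|\ge x_n$ at $m$ or more points of $\mathcal G\cap\mathcal H$;

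(ii) $|\bar Q_n|\le x_n$ on $\mathcal G\cap\mathcal A$.

Then $\rho_n=(1-\eta)x_n/\sqrt n$ is undetectable for every $\eta\in(0,1)$. To see this, take $z\in\mathcal K$, $h=1/\log\ell$ and
$$
\Delta(z+(a,b))=\rho_nw(z)\,\phi(a/h)\,\phi(b/h).
$$
For large $n$ this defines a localised copula $C$, whose density tends uniformly to 1. It has $q(z)=\rho_n$ and $\max|q|\sim\rho_n$. By Lemma 4, (i) and (ii) hold whp under $C$ too. By (A.8), whp $|\bar Q_n|\le x_n$ on $J^2$ under both laws. So under both laws $T_n$ whp equals the mean of the $m$ largest values on $\mathcal G\cap\mathcal H$. Lemma 4 now gives $P_C(T_n>c_n)\le\alpha+o(1)$.

*Case (d).* Here $m\le KD^2/n$. The set $\mathcal G\cap\mathcal A$ is covered by $O(\ell)$ blocks with means at least $\kappa$. By Lemma 2, the maximum of $|\bar Q_n|$ on it is $O_P(\ell^{1/6})$. It remains to prove (i) for some $x_n\asymp\ell^{1/4}$.

Fix $\beta\in(0,\gamma-1/2)$ and put $x=c\ell^{1/4}$. Consider the integers $j$ for which $s_j=2^{-j}$ lies in $[n^{-1/2-\beta},n^{-1/2+\beta}]$. For large $n$ there are at least $2\beta\ell$ of them. Put $\tau_j=1/(nx^2s_j)$.

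The rectangles $(s_j/2,s_j]\times(0,\tau_j]$ are disjoint. Each contains an observation with probability asymptotic to $1/(2x^2)$, and these events are negatively correlated. By Chebyshev's inequality, whp at least $\beta\ell/(2x^2)$ of the rectangles are occupied. By Bernstein's inequality, whp $U_{(\lfloor nu\rfloor)}\ge u/2$ and $V_{(\lfloor nu\rfloor)}\ge u/2$ for all $u\in[n^{-1/2-\beta}/x^2,1]$.

For an occupied $j$ and $(u,v)\in(2s_j,4s_j]\times(2\tau_j,4\tau_j]$, we then have $n\bar C_n(u,v)\ge1$ and $nuv\le16/x^2$. Hence $\bar Q_n(u,v)\ge x/5$ for large $n$. These new rectangles are disjoint and lie in $\mathcal H$. Each has area $4/(nx^2)$ and sides much larger than $1/D$. Together they contain at least $\beta D^2/(c^4n)$ grid points, which exceeds $m$ if $c$ is small. This proves (i) with $x_n=x/5$.

*Case (e).* Here $D\asymp\sqrt n$ and $m=O(1)$. Lemma 1 applies on all of $\mathcal G\cap\mathcal A$, so by (G1) the maximum there is at most $(2^{-1/2}+o_P(1))r$. On $[n^{-1/4},n^{-1/8}]^2$, (G2) gives $\max|Z|\ge(1-o_P(1))r$. The logit square of half-side $\ell^{-2}$ around a maximiser lies in $\mathcal H$ and contains more than $m$ grid points. By (G3) and Lemma 1, (i) and (ii) hold with $x_n=(1-\eta)r$ for every small $\eta>0$. This proves the lower bound.

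For the upper bound, first work under $\mathcal I$. On $\{nw^2\ge\ell^6\}$ we have $\max|\bar Q_n|\le(1+o_P(1))r$, by Lemma 1 and (G1). Up to reflection, the other grid points lie in $[1/D,4\ell^6D/n]^2$. They are covered by $O(\log^2\ell)$ blocks with means bounded away from 0. By Lemma 2, the maximum over them is $O_P((\log\ell)^{1/3})=o_P(r)$. Since $T_n\le V_n$, we get $c_n\le(1+o(1))r$.

Now let $C$ be arbitrary and $z\in\mathcal K$. The $m$ grid points nearest to $z$ are within $O(n^{-1/2})$ of it, and $q$ is Lipschitz on $J^2$ uniformly in $C$. By (A.8), $T_n\ge\sqrt n\max_{\mathcal K}|q|-O_P(1)$ uniformly in $C$. This completes the proof of Theorem 1. $\square$

## A.4. Proofs for Remarks 2 and 3

*Remark 2.* By (A.8), under the copulas in question $\bar Q_n(1/2,1/2)$ is whp of order $\ell/\sqrt{\log\ell}$. This point belongs to the dyadic grid of CL. By (A.2), the barriers of an interior cell are bounded on the scale of $\bar Q_n$. It remains to show that $V_n=O_P(\sqrt\ell)$ under independence.

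Put $x=L\sqrt\ell$. By Lemma 2, the probability that $|\bar Q_n|>x$ on some block with mean at least $x^{-2}$ is at most
$$
K(\ell^2+\ell x^4)/x^6=K/L^2+o(1).
$$
On the other blocks of the lower left quarter, $\bar C_n$ vanishes unless some observation has $R_iS_i\le4n/x^2$. The expected number of such observations is at most $4(1+\ell)/x^2\le K/L^2$. If there is none, then $|\bar Q_n|\le2/x$ on these blocks. The other quarters follow by reflection. Letting $L\to\infty$ proves the claim. $\square$

*Remark 3.* Only the statement for $0<\gamma<1/2$ needs proof. Here $\delta\asymp n^{-\min(\theta,2\gamma)}$, so Lemmas 3 and 5 apply. For large $n$, choose $z\in\mathcal K$ midway between two neighbouring vertical grid lines. For a small fixed $h$, put
$$
\Delta(z+(a,b))=\frac h{8D}\,\phi(2Da)\,\phi(b/h).
$$
The mixed derivative is at most 1 in absolute value, so $\mathcal I+\Delta$ is a localised copula. It has $q(z)\ge h/(2D)$, while $q$ vanishes on $\mathcal G$. Thus (A.9) holds, and Lemma 5 gives the result. $\square$
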